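# Extrapolation without shrinking in the nested primal–dual iterated Tikhonov method

Claude

*Autonomous unpublished manuscript*

**Abstract** Nested primal–dual methods minimize a convex function $f+h\circ W$ by approximating each proximal–gradient step with a fixed number $K$ of warm-started inner iterations. Their convergence theory requires summable extrapolation steps, which forces one to shrink the inertial parameters. We prove that the variable metric method of Aleotti, Bonettini, Donatelli, Prato and Rebegoldi also converges when these parameters tend, with bounded variation, to a suitable positive limit $\gamma$. Under their remaining hypotheses, $\gamma\le 1/(2K+1)$ suffices. If the limit steplength is at most the inverse Lipschitz constant of $\nabla f$ in the limit metric, the range extends to $\gamma<(K+1)/(3K+1)$, and this constant is optimal. If moreover $K=1$ and $f$ is $q$-strongly convex in that metric divided by the steplength, then $\gamma\in(1/2,1]$ is admissible when $q>(2\gamma-1)^2/(4\gamma^2+1)$. This inequality is also necessary for convergence on all such problems, provided that the steplength factor of the method exceeds $1/5$. In this setting, the unmodified FISTA parameters can therefore be used whenever $q>1/5$.

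**Keywords** Primal–dual methods · Iterated Tikhonov · Inertial methods · Convex optimization

## 1 Introduction

This paper concerns the composite problem

$$\operatorname*{argmin}_{u\in\mathbb R^d}\ f(u)+h(Wu),\tag{1}$$

in which $f$ is a smooth convex function, $h$ is an extended-valued convex function and $W$ is a matrix. A typical instance is image deblurring with a least-squares data term and a Total Variation penalty.

For such penalties the proximal operator of $h\circ W$ has no closed form. Chen and Loris [1] showed that it may be replaced by a fixed number $K$ of primal–dual iterations, if each inner loop starts where the previous one ended and the inner primal iterates are averaged. Bonettini, Prato and Rebegoldi [2] added the extrapolation $\bar u_n=u_n+\gamma_n(u_n-u_{n-1})$. Aleotti, Bonettini, Donatelli, Prato and Rebegoldi [3] further added backtracking and variable scaling matrices $P_n$, notably those of the iterated Tikhonov method.

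The main theorem of [3] gives convergence of the iterates under a relaxed monotonicity condition on $P_n$ and the shrinking condition

$$\sum_{n=0}^\infty\gamma_n\|u_n-u_{n-1}\|<\infty.\tag{2}$$

The parameters one would like to use are those of FISTA [4],

$$\gamma_n^{\rm F}=\frac{t_n-1}{t_{n+1}},\qquad t_0=1,\qquad t_{n+1}=\frac{1+\sqrt{1+4t_n^2}}2,\tag{3}$$

which increase to $1$. Since (2) cannot be checked in advance, even for a small constant $\gamma_n$, it is enforced by truncating (3) during the run. We ask how much extrapolation the method tolerates without this truncation.

**Contribution.** We leave the algorithm of [3] unchanged. In place of (2), we assume that $\gamma_n$ has bounded variation and limit $\gamma\in[0,1]$, up to a perturbation satisfying the analogue of (2). The case $\gamma=0$ contains [3, Theorem 1]. We obtain the following results.

- With no further hypothesis, the iterates converge for all $\gamma$ in an explicit interval containing $[0,1/(2K+1)]$.
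- Suppose that the limit steplength satisfies the usual Lipschitz bound in the limit metric (Assumption 3). Then the iterates converge for $\gamma<(K+1)/(3K+1)$, and can be unbounded for every $\gamma$ above this value. For $K=1$, the convergence statement is false without Assumption 3.
- Suppose in addition that $f$ has strong convexity modulus $q$ in the sense of Assumption 3. For $K=1$ and $\gamma\in(1/2,1]$, the iterates converge if
$$q>q_*(\gamma):=\frac{(2\gamma-1)^2}{4\gamma^2+1}.\tag{4}$$
This condition cannot be relaxed when the steplength factor $\epsilon$ exceeds $1/5$. The experiments in [3] use $K=1$ and $\epsilon=0.99$. Thus (3) needs no truncation if $K=1$ and $q>1/5$. For arbitrary $K$, $q>1/3$ suffices.

None of these convergence results requires smoothness or polyhedrality of $h$, or a rank condition on $W$.

**Related work.** The closest results are [2, Theorem 2] and [3, Theorem 1]. The preconditioned variant [5] builds on the same theory, and the recent multilevel extension [6] switches extrapolation off in that variant because of possible instability.

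For $K=1$, without extrapolation or scaling, the method reduces to that of [7, 8], of which an inertial version is studied in [9]. Classical analyses of inertial splitting [10, 11] allow nondecreasing parameters below a bound of at most $1/3$. They extrapolate the whole primal–dual pair, so they do not cover the present scheme, which extrapolates only the primal variable. Condat, Sadiev and Richtárik [12] discuss the instability caused by momentum in primal–dual methods, and obtain accelerated rates for a different iteration when the dual problem is strongly convex. We do not claim accelerated rates.

Our main tool comes from control theory. It is the class of multipliers of Zames and Falb [13] and Willems and Brockett [14], with their factorization into causal and anticausal parts. Such multipliers were brought to optimization in [15], and related certificates for linearly constrained problems are computed in [16]. What is specific here is their application across the inner loops, and explicit multipliers that reach the exact thresholds. The counterexample in Appendix B adapts the roots-of-unity cycles used in [17] for the heavy-ball method.

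**Paper organization.** Section 2 collects three lemmas on sequences and the hypotheses on (1). Section 3 recalls the method and proves the convergence and sharpness theorems. Section 4 specializes them to the iterated Tikhonov metric, and Sect. 5 lists open questions. Two computations are deferred to the appendices.

## 2 Preliminaries

The Loewner order is denoted by $\preceq$. For a symmetric positive definite $B$, we write $\langle x,y\rangle_B=\langle x,By\rangle$ and $\|x\|_B^2=\langle x,x\rangle_B$. A sequence $\{G_n\}$ has *bounded variation* if $\sum_n\|G_{n+1}-G_n\|<\infty$. The unit circle in $\mathbb C$ is $\mathbb T$.

A sequence of vectors $x=\{x_n\}_{n\in\mathbb Z}$ is *causal* if it vanishes for all sufficiently negative $n$. For causal $x,y$, an integer $T$ and a real Laurent polynomial $F(z)=\sum_jf_jz^j$, put

$$(Fx)_n=\sum_jf_jx_{n-j},\qquad \Delta x_n=x_n-x_{n-1},\qquad [x,y]_T=\sum_{n\le T}\langle x_n,y_n\rangle .$$

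We write $[x,y]_T^B$ when the inner product is $\langle\cdot,\cdot\rangle_B$.

### 2.1 Basic definitions and results

**Definition 1** A real Laurent polynomial $F$ is *dominant* if $f_j\le0$ for $j\ne0$ and $F(1)>0$. In that case $\operatorname{Re}F\ge F(1)$ on $\mathbb T$. A *multiplier* is a dominant Laurent polynomial of the form

$$Z(z)=N(z)M(1/z),\qquad N(z)=1-\theta z,$$

where $\theta\in[0,1)$ and $M$ is a dominant polynomial.

Lemmas 1 and 2 hold for any inner product. The first is a form of the classical inequality of [13, 14].

**Lemma 1** *Let $Z$ be a multiplier with factors $N,M$. Let $\varphi$ be a convex function with $\varphi\ge0=\varphi(0)$, and let $v,y$ be causal with $y_n\in\partial\varphi(v_n)$ for all $n$. Then $[Ny,Mv]_T\ge0$ for every $T$.*

*Proof* Put $\phi_n=\varphi(v_n)$. For dominant $F$, the subgradient inequality gives

$$\langle y_n,(Fv)_n\rangle=F(1)\langle y_n,v_n\rangle+\sum_{j\ne0}|f_j|\langle y_n,v_n-v_{n-j}\rangle\ge(F\phi)_n .$$

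We use this with $F(z)=Z(1/z)$ for $n<T$, and with $F=M$ for $n=T$:

$$\begin{aligned}[Ny,Mv]_T&=\sum_{n<T}\langle y_n,(Mv)_n-\theta(Mv)_{n+1}\rangle+\langle y_T,(Mv)_T\rangle\\&\ge(1-\theta)\sum_{n\le T}(M\phi)_n\ge(1-\theta)M(1)\sum_{n\le T}\phi_n\ge0.\qquad\square\end{aligned}$$

**Lemma 2** *Let $Z$ be a multiplier with factors $N,M$. Let $H,U,Y$ be real polynomials with $Y$ dominant, let $K\geq1$ be an integer, and let $c,\epsilon>0$. In each item below, the conclusion holds for all causal sequences and all $T$, with a constant $c'>0$ independent of both.*

*(i) Put $N_K(z)=N(z^K)$ and $M_K(z)=M(z^K)$. If*
$$\operatorname{Re}\big((1-z)Z(z^K)\big)\ge c|1-z|^2\quad\text{on }\mathbb T,\tag{5}$$
*then $[N_K\Delta v,M_Kv]_T\ge c'(\|v_T\|^2+[\Delta v,\Delta v]_T)$.*

*(ii) If $M=1$ and*
$$\operatorname{Re}(Z\overline H)-\tfrac\epsilon2|H|^2\ge c|1-z|^2\quad\text{on }\mathbb T,\tag{6}$$
*then $[Nx,Hx]_T-\frac\epsilon2[Hx,Hx]_T\ge c'(\|x_T\|^2+[\Delta x,\Delta x]_T)$.*

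*(iii) If*
$$\Phi:=\operatorname{Re}(Z\overline H)-\frac{|Z-YU|^2}{4\operatorname{Re}Y}\ge c\big(|1-z|^2+|Z-YU|^2\big)\quad\text{on }\mathbb T,\tag{7}$$
*then*
$$[Nx,M(Hx+g)]_T-[Y(Ux-g),g]_T\ge c'\big(\|x_T\|^2+[\Delta x,\Delta x]_T+[g,g]_T\big).$$

*Proof* The statements involve only indices $n\le T$, so we may redefine the sequences for $n>T$. Note that $N\overline M=Z$ on $\mathbb T$.

(i) Define $v_n$ for $n>T$ by $(M_Kv)_n=0$. Since $M$ is dominant, $v_n$ decays geometrically. The sum in question now equals the sum over all $n\in\mathbb Z$. By Parseval's identity and (5), it is at least $c\sum_{n\in\mathbb Z}\|\Delta v_n\|^2$. The equation $(M_Kv)_{T+1}=0$ expresses $M(1)v_T$ as a fixed linear combination of increments of $v$. Hence the last series also controls $\|v_T\|^2$.

(ii), (iii) For $n>T$, put $x_n=\theta x_{n-1}$ and $g_n=0$. The summands with $n>T$ are nonpositive in (ii) and zero in (iii), so it suffices to bound the sums over $\mathbb Z$ from below. Since $\Delta x_{T+1}=(\theta-1)x_T$, Parseval's identity gives (ii).

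In (iii), let $\xi,\xi'$ be the Fourier transforms of corresponding orthonormal coordinates of $x,g$. The integrand is

$$\operatorname{Re}(Z\overline H)|\xi|^2+\operatorname{Re}\big((Z-YU)\xi\overline{\xi'}\big)+\operatorname{Re}Y\,|\xi'|^2 .$$

The modulus of its middle term is at most

$$\Big(\frac1{4\operatorname{Re}Y}+c\Big)|Z-YU|^2|\xi|^2+\frac{\operatorname{Re}Y}{1+4c\operatorname{Re}Y}|\xi'|^2 .$$

By (7), the integrand is therefore at least a positive multiple of $|1-z|^2|\xi|^2+|\xi'|^2$. $\square$

The next lemma allows us to replace variable parameters by their limits.

**Lemma 3** *Let $x_n=0$ for $n<n_0$, and let $G_n\to0$ be symmetric matrices with $\sum_{n\ge n_0}\|G_{n+1}-G_n\|\le\omega$. Put $a_n=G_n\Delta x_n$. For real polynomials $F_1,F_2$ there is a constant $C$, depending only on them, such that*

$$\big|[F_1a,F_2x]_T\big|\le C\omega\Big(\max_{n\le T}\|x_n\|^2+[\Delta x,\Delta x]_T\Big).$$

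*Proof* We may take $F_1=z^j$ and $F_2=z^l$. Note that $\|G_n\|\le\omega$ for $n\ge n_0$. The difference $x_{n-l}-\frac12(x_{n-j}+x_{n-j-1})$ is a fixed combination of increments with indices at most $n$. Its contribution is bounded by the Cauchy–Schwarz inequality. What remains is

$$\frac12\sum_{n\le T-j}\big(\langle G_nx_n,x_n\rangle-\langle G_nx_{n-1},x_{n-1}\rangle\big),$$

whose modulus is at most $\omega\max_{n\le T}\|x_n\|^2$ after summation by parts. $\square$

### 2.2 Problem formulation

The hypotheses on (1) are those of [3].

**Assumption 1**

(i) $f:\mathbb R^d\to\mathbb R$ is convex and $\nabla f$ is $L$-Lipschitz continuous.

(ii) $h:\mathbb R^{d'}\to\mathbb R\cup\{\infty\}$ is a closed proper convex function.

(iii) $W\in\mathbb R^{d'\times d}$ is nonzero, and its range meets the relative interior of $\operatorname{dom}h$.

(iv) Problem (1) has a minimizer.

Under Assumption 1 there exists a *saddle point*, that is, a pair $(\hat u,\hat v)$ with

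$$\nabla f(\hat u)+W^T\hat v=0,\qquad W\hat u\in\partial h^*(\hat v),\tag{8}$$

where $h^*$ is the convex conjugate of $h$. The first component of any saddle point solves (1); see [3, Lemma 7].

## 3 The nested primal–dual variable metric method

### 3.1 The method

We restate [3, Algorithm 1], writing $K$ for $k_{\max}$.

**Algorithm 1** Fix $K\ge1$, $u_{-1}=u_0\in\mathbb R^d$, $v_0\in\mathbb R^{d'}$, $\epsilon,\delta\in(0,1)$ and $L_{-1},\eta>0$. For $n=0,1,\dots$:

1. Select $\gamma_n\ge0$ and a symmetric $P_n\succeq\eta I$. Put $\bar u_n=u_n+\gamma_n(u_n-u_{n-1})$, $\beta_n=\epsilon/(\|P_n^{-1}\|\|W\|^2)$ and $L_n=L_{n-1}$.

2. With $\alpha_n=\epsilon/L_n$ and $v_n^0=v_n$, alternate the updates
$$u_n^k=\bar u_n-\alpha_nP_n^{-1}\big(\nabla f(\bar u_n)+W^Tv_n^k\big),\qquad 0\le k\le K,\tag{9}$$
$$v_n^{k+1}=\operatorname{prox}_{\beta_n\alpha_n^{-1}h^*}\big(v_n^k+\beta_n\alpha_n^{-1}Wu_n^k\big),\qquad 0\le k<K.\tag{10}$$

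3. Put $u_{n+1}=\frac1K\sum_{k=1}^Ku_n^k$ and $v_{n+1}=v_n^K$.

4. Accept the step if
$$f(u_{n+1})\le f(\bar u_n)+\langle\nabla f(\bar u_n),u_{n+1}-\bar u_n\rangle+\tfrac{L_n}2\|u_{n+1}-\bar u_n\|_{P_n}^2.\tag{11}$$
Otherwise replace $L_n$ by $L_n/\delta$ and return to Step 2.

Test (11) succeeds whenever $L_n\ge L/\eta$. It therefore fails only finitely often over the whole run, and $\alpha_n$ is eventually constant.

### 3.2 Convergence analysis

**Assumption 2**

(i) There is a real sequence $\{\bar\gamma_n\}$ of bounded variation, with limit $\gamma\in[0,1]$, such that $\rho_n:=|\gamma_n-\bar\gamma_n|\,\|u_n-u_{n-1}\|$ is summable.

(ii) $P_{n+1}\preceq(1+\zeta_n)P_n$ for all $n$, where $\zeta_n\ge0$ is summable.

**Remark 1** Item (ii) is the condition on the metrics in [3]. With $\bar\gamma_n\equiv0$, item (i) is (2). It also holds for every monotone sequence $\{\gamma_n\}\subset[0,1]$, whatever the iterates are.

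Define

$$B_n=\frac{P_n}{\alpha_n},\qquad E_n=\frac{\alpha_n}{\beta_n}I-WB_n^{-1}W^T,\qquad\tilde v_n=\frac1K\sum_{k=1}^Kv_n^k .$$

For $1\le k\le K$, put $e_n^k=v_n^k-v_n^{k-1}$ and $w_n^k=W^T(v_n^k-\tilde v_n)$.

**Lemma 4** *Under Assumptions 1 and 2(ii), the sequences $\{B_n\}$ and $\{E_n\}$ have bounded variation and positive definite limits $B$ and $E$. Moreover, for $1\le k\le K$,*

$$B_n(u_{n+1}-\bar u_n)+\nabla f(\bar u_n)+W^T\tilde v_n=0,\tag{12}$$
$$y_n^k:=Wu_n^k-E_ne_n^k\in\partial h^*(v_n^k),\tag{13}$$
$$u_n^k=u_{n+1}-B_n^{-1}w_n^k.\tag{14}$$

*Proof* The matrices $P_n$ are bounded because $\prod_n(1+\zeta_n)<\infty$. The matrices $(1+\zeta_n)P_n-P_{n+1}$ are positive semidefinite and have summable traces, hence summable norms. So $\{P_n\}$ has bounded variation.

Once $\alpha_n$ is constant, $B_n$ and $E_n$ are Lipschitz functions of $P_n$ on a compact set of positive definite matrices. They thus have bounded variation too. Their limits are positive definite, since $P_n\succeq\eta I$ and $E_n\succeq(1-\epsilon)\alpha_n\beta_n^{-1}I$.

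Averaging (9) gives (12) and (14). By (10), $Wu_n^{k-1}-\alpha_n\beta_n^{-1}e_n^k\in\partial h^*(v_n^k)$. Substituting $u_n^{k-1}=u_n^k+B_n^{-1}W^Te_n^k$ gives (13). $\square$

The sharp results use the following comparison between $f$ and the limit metric.

**Assumption 3** For a given $q\in[0,1)$, both $f-\frac q2\|\cdot\|_B^2$ and $\frac12\|\cdot\|_B^2-f$ are convex.

**Remark 2** For twice differentiable $f$, this reads $qB\preceq\nabla^2f\preceq B$. For $q=0$ and $P_n\equiv I$, it is implied by the usual bound $\alpha_n\le1/L$. In general it holds with $q=0$ as soon as $L_{-1}\ge\epsilon L/\eta$.

**Theorem 1** *Let Assumptions 1 and 2 hold, together with one of the following conditions:*

*(a) $\epsilon(2K+1)(1-\gamma)^2<2(K+1)-2(3K+1)\gamma$;*

*(b) Assumption 3 holds with $q=0$, and $\gamma<\dfrac{K+1}{3K+1}$;*

*(c) $K=1$, $\gamma\ge1/2$, and Assumption 3 holds with $q>q_*(\gamma)$;*

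*(d) Assumption 3 holds with $q>1/3$.*

*Then the iterates of Algorithm 1 have the following properties.*

*(i) The sequence $\{(u_n,v_n)\}$ is bounded.*

*(ii) $\sum_n\big(\|u_{n+1}-u_n\|^2+\sum_{k=1}^K\|e_n^k\|^2\big)<\infty$.*

*(iii) The sequence $\{(u_n,v_n)\}$ converges to a saddle point.*

**Remark 3** For $\epsilon=1$, the right-hand side of (a) minus its left-hand side equals $(1+\gamma)(1-(2K+1)\gamma)$. Hence (a) holds for every $\epsilon\in(0,1)$ when $\gamma\le1/(2K+1)$. Taking $\bar\gamma_n\equiv0$ recovers [3, Theorem 1], whose assertion on weighted distances follows from (iii) and Lemma 4.

The four conditions enter through the next lemma, in which

$$U(z)=(1+\gamma)z-\gamma z^2,\qquad H(z)=\frac1{1-q}-U(z),$$

with $q=0$ in cases (a) and (b).

**Lemma 5** *In each of the cases (a)–(d) there is a multiplier $Z$ satisfying (5) for some $c>0$. It can be chosen so that $M=1$ and (6) holds in case (a), and so that (7) holds for some dominant polynomial $Y$ of degree one in cases (b)–(d).*

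*Proof* The multipliers are constructed in Appendix A. $\square$

The proof of Theorem 1 runs as follows. We apply Lemma 1 to each sequence $\{v_n^k\}_n$, thereby comparing inner iterates with the same index $k$ in different loops. The coupling through $W$ cancels, leaving a primal sum, a dual sum and a remainder. Lemmas 2 and 3 then bound all later iterates in terms of the state at one time, which gives (i) and (ii). Centring the same bound at a cluster point gives (iii).

*Proof of Theorem 1* (i), (ii) Fix a saddle point $(\hat u,\hat v)$ and move it to the origin, replacing $f$ and $h^*$ by

$$f(\hat u+\cdot)-f(\hat u)-\langle\nabla f(\hat u),\cdot\rangle,\qquad h^*(\hat v+\cdot)-h^*(\hat v)-\langle W\hat u,\cdot\rangle .$$

By (8), relations (11)–(14) and Assumption 3 are preserved. Both functions are now nonnegative and vanish at $0$.

*Truncation.* Fix $n_0\ge0$ and put

$$\mathcal I=\|u_{n_0}\|+\|u_{n_0-1}\|+\|v_{n_0}\|+\sum_{n\ge n_0}\rho_n .$$

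Let $\omega$ be the sum of the total variations of $B_n$, $E_n$, $\bar\gamma_n$ and $\bar\gamma_nB_n$ over $n\ge n_0$. Then $\omega\to0$ as $n_0\to\infty$, and we assume $\omega\le1$. Below, $c$ and $C$ denote positive constants independent of $n_0$, of $T$ and of the saddle point.

Write $x_n=u_{n+1}$. For $n<n_0$, redefine $x_n,\bar u_n,\tilde v_n$ and $u_n^k,v_n^k,y_n^k,e_n^k,w_n^k$ $(1\le k\le K)$ to be zero. Relations (11)–(14), with $x_n$ in place of $u_{n+1}$, remain valid. Moreover,

$$\bar u_n=(Ux)_n+(\bar\gamma_n-\gamma)\Delta x_{n-1}+r_n,\qquad\sum_n\|r_n\|\le C\mathcal I.\tag{15}$$

Indeed, $\|r_n\|=\rho_n$ for $n\ge n_0+2$, while $\|r_{n_0}\|$ and $\|r_{n_0+1}\|$ are at most $C\mathcal I$.

Concatenate the inner loops by setting $V_{nK+k}=v_n^k$ for $1\le k\le K$. By the warm start, $e_n^k=\Delta V_{nK+k}$. The only exception is $(n,k)=(n_0,1)$, where the two sides differ by $v_{n_0}$.

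In case (a), put $g_n=0$. In the other cases, define $g_n$ by

$$\nabla f(\bar u_n)=B\big(q\bar u_n+(1-q)g_n\big).$$

Finally, let

$$\mathcal E_T=\|x_T\|^2+\|v_T^K\|^2+[\Delta x,\Delta x]_T+[g,g]_T+[\Delta V,\Delta V]_{(T+1)K},\qquad R_T^2=\max_{t\le T}\mathcal E_t .$$

For $n\le T$, the norms of $x_n$, $g_n$ and $v_n^k$ are at most $CR_T$. Also $[w^k,w^k]_T\le CR_T^2$. We write $\simeq$ for equality up to an error of modulus at most

$$C(\omega R_T^2+\mathcal IR_T+\mathcal I^2).$$

*Cancellation of the coupling.* Let $N,M$ be the factors of the multiplier in Lemma 5. By Lemma 1 and (13), $\frac1K\sum_k[Ny^k,Mv^k]_T\ge0$. Insert (13) and (14), and use $W^Tv_n^k=W^T\tilde v_n+w_n^k$, $\sum_kw_n^k=0$ and (12). This gives

$$\mathcal P+\mathcal D+\mathcal V\le0,\tag{16}$$

where, with braces denoting sequences indexed by $n$,

$$\begin{aligned}\mathcal P&=\big[Nx,\ M\{B_n(x_n-\bar u_n)+\nabla f(\bar u_n)\}\big]_T,\\ \mathcal D&=\frac1K\sum_{k=1}^K\big[N\{E_ne_n^k\},Mv^k\big]_T,\qquad\mathcal V=\frac1K\sum_{k=1}^K\big[N\{B_n^{-1}w_n^k\},Mw^k\big]_T .\end{aligned}$$

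*The terms $\mathcal V$ and $\mathcal D$.* Replacing $B_n^{-1}$ by $B^{-1}$ changes $\mathcal V$ by at most $C\omega R_T^2$. The result is nonnegative, by Lemma 1 with $\varphi=\frac12\|\cdot\|_{B^{-1}}^2$.

Next, apply Lemma 3 to $V$ with $G_{nK+k}=E_n-E$, and then Lemma 2(i):

$$\mathcal D\simeq\tfrac1K[N_K\Delta V,M_KV]^E_{(T+1)K}\ge c\big(\|v_T^K\|^2+[\Delta V,\Delta V]_{(T+1)K}\big).$$

*The term $\mathcal P$.* By (15),

$$B_n(x_n-\bar u_n)=B(x-Ux)_n+(B_n-B)\Delta x_n-(\bar\gamma_nB_n-\gamma B)\Delta x_{n-1}-B_nr_n .$$

Lemma 3 applies to the two middle terms, and the last one contributes at most $C\mathcal IR_T$. Thus

$$\mathcal P\simeq[Nx,M(x-Ux)]_T^B+[Nx,M\{\nabla f(\bar u_n)\}]_T.\tag{17}$$

In case (a) we have $M=1$ and $H=1-U$. Combine (11), where $L_nP_n=\epsilon B_n$, with the gradient inequality at $\bar u_n$ and with $f(\theta x_{n-1})\le\theta f(x_{n-1})$. This yields

$$\langle\nabla f(\bar u_n),x_n-\theta x_{n-1}\rangle\ge f(x_n)-\theta f(x_{n-1})-\tfrac\epsilon2\|x_n-\bar u_n\|_{B_n}^2 .$$

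On summing over $n\le T$, the function values give a nonnegative contribution. By (15), $\sum_{n\le T}\|x_n-\bar u_n\|_{B_n}^2\simeq[Hx,Hx]_T^B$. Up to the permitted error, $\mathcal P$ is therefore at least

$$[Nx,Hx]_T^B-\tfrac\epsilon2[Hx,Hx]_T^B,$$

to which Lemma 2(ii) applies.

In cases (b)–(d), take gradients and conjugates with respect to $\langle\cdot,\cdot\rangle_B$, and put

$$\psi=\frac{f-\frac q2\|\cdot\|_B^2}{1-q},\qquad\varphi=\psi^*-\tfrac12\|\cdot\|_B^2 .$$

By Assumption 3, $\psi$ and $\frac12\|\cdot\|_B^2-\psi$ are convex. This implies that $\varphi$ is convex [18, Theorem 18.15]. Since $0\le\psi\le\frac12\|\cdot\|_B^2$, we have $\varphi\ge0=\varphi(0)$. Also $g_n=\nabla\psi(\bar u_n)$, so $\bar u_n-g_n\in\partial\varphi(g_n)$. Lemma 1, with the factors $Y/Y(0)$ and $1$, and (15) give

$$0\le[Y(\bar u-g),g]_T^B\simeq[Y(Ux-g),g]_T^B .$$

From (17), the definition of $g$, (15) and Lemma 3, we get $\mathcal P\simeq(1-q)[Nx,M(Hx+g)]_T^B$. Up to the permitted error, $\mathcal P$ is therefore at least

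$$(1-q)\big([Nx,M(Hx+g)]_T^B-[Y(Ux-g),g]_T^B\big),$$

to which Lemma 2(iii) applies.

*The resulting bound.* In every case, (16) now gives $\mathcal E_T\le C(\omega R_T^2+\mathcal IR_T+\mathcal I^2)$. The right-hand side is nondecreasing in $T$, so it also bounds $R_T^2$. For all sufficiently large $n_0$ we have $C\omega\le1/2$, and hence

$$\sup_TR_T\le C\mathcal I.\tag{18}$$

This proves (i) and (ii).

(iii) Return to the untruncated iterates. By (ii), Assumption 2(i) and (14), the differences $u_{n+1}-u_n$, $\bar u_n-u_n$, $v_n^k-v_n$ and $u_n^k-u_n$ tend to zero. Let $(u_{n_j},v_{n_j})\to(u^\dagger,v^\dagger)$. Passing to the limit in (12) and (13), and using that $\partial h^*$ has closed graph, shows that $(u^\dagger,v^\dagger)$ satisfies (8).

Apply (18) with this saddle point as the origin and with $n_0=n_j$. Then $\mathcal I\to0$ as $j\to\infty$, so the whole sequence converges to $(u^\dagger,v^\dagger)$. $\square$

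### 3.3 Sharpness of the thresholds

**Theorem 2** *In items (i) and (ii), let $\gamma_n\to\gamma\le1$ be a prescribed sequence with $\gamma_n>0$ for $n\ge1$. In each item there are data and starting values, satisfying Assumptions 1 and 2(ii), with the stated properties.*

*(i) Let $\gamma>(K+1)/(3K+1)$, with $K$ and $\epsilon$ arbitrary. Assumption 3 holds with $q=0$, and $\{u_n\}$ is unbounded.*

*(ii) Let $K=1$, $\epsilon>1/5$, $\gamma>1/2$ and $0\le q\le q_*(\gamma)$. Assumption 3 holds with this $q$. If $q<q_*(\gamma)$, then $\{u_n\}$ is unbounded. If $q=q_*(\gamma)$ and $\gamma_n\equiv\gamma$, then $\{u_n\}$ does not converge.*

*(iii) Let $K=1$ and $\epsilon\in(0,1)$, and let $\gamma_n\equiv\gamma<1/2$ be sufficiently close to $1/2$. The sequence $\{u_n\}$ is periodic and not constant. In particular, Assumption 3 cannot be removed from Theorem 1(b).*

*Proof* Item (iii) is proved in Appendix B. For (i) and (ii), take $d=d'=2$, $P_n\equiv\epsilon I$, $L_{-1}=1$ and

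$$f=\tfrac{1-p}2\|\cdot\|^2,\qquad W=\operatorname{diag}(\sigma,1),\qquad 0\le1-p<\epsilon,\quad0<\sigma\le1 .$$

Let $h$ be the indicator function of $\{0\}$. Test (11) always succeeds, $B=I$, and Assumption 3 holds for every $q\le1-p$.

We follow the first coordinate, keeping the second equal to zero. Put $t=\epsilon\sigma^2$ and $w_n=\sigma v_n$. Then (9) and (10) give $u_n^k=(1-t)^k(p\bar u_n-w_n)$. With $\mu=\frac1K\sum_{k=1}^K(1-t)^k$ and $\varrho=(1-t)^K$, it follows that

$$u_{n+1}=\mu(p\bar u_n-w_n),\qquad w_{n+1}=w_n+(1-\varrho)(p\bar u_n-w_n).\tag{19}$$

Thus $\xi_n=(u_n,u_{n-1},w_n)$ satisfies $\xi_{n+1}=S_n\xi_n$, where $\det S_n=\mu p\gamma_n$ and $S_n\to S$. As the starting values vary, $\xi_n$ fills a two-dimensional subspace for each $n\ge1$. The characteristic polynomial of $S$ is

$$(z-1)\big(z^2-\mu p((1+\gamma)z-\gamma)\big)+(1-\varrho)z^2 .$$

It is negative for $z\le0$ and positive for $z\ge1$, so its real roots lie in $(0,1)$. By Vieta's formulas, its roots $z_1,z_2,z_3$ satisfy

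$$J:=\prod_{i<j}(1-z_iz_j)=1-\mu p(1+2\gamma)+\mu p\gamma(\varrho+\mu p).$$

If $J\le0$, there must be a nonreal pair $z_1,\overline{z_1}$, and $J=(1-|z_1|^2)|1-z_1z_3|^2$. Choose coordinates $(\xi^+,\xi^-)\in\mathbb C\times\mathbb R$ in which $S$ acts by mult_z_1$ and $z_3$.

Suppose that $J<0$, so that $|z_1|>1$. For large $n$, $S_n$ preserves the cone $|\xi^-|\le|\xi^+|$, and on this cone it expands $|\xi^+|$ by a factor of at least $(1+|z_1|)/2$. Every two-dimensional subspace contains a nonzero vector with $\xi^-=0$. Hence some starting value makes $\xi_n$ unbounded, and then $u_n$ is unbounded by (19).

If $J=0$ and $S_n\equiv S$, a starting value with $\xi_1^-=0\neq\xi_1^+$ produces a nontrivial rotation. Again by (19), $u_n$ cannot converge.

For (i), take $p=1$. As $t\to0$,

$$J=\tfrac t2\big(K+1-(3K+1)\gamma\big)+O(t^2),$$

which is negative for small $t$.

For (ii) we have $\mu=\varrho=1-t$. The choice $1-t=\frac{1+2\gamma}{2\gamma(1+p)}$ gives

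$$J=\frac{4\gamma-p(1+4\gamma^2)}{4\gamma(1+p)} .$$

At $1-p=q_*(\gamma)\le1/5$, this vanishes and $t=\frac{2\gamma-1}{2\gamma(2\gamma+1)}\in(0,1/6]$. These values are permitted because $\epsilon>1/5$. If $q<q_*(\gamma)$, taking $1-p$ slightly below $q_*(\gamma)$ gives permitted values with $J<0$. $\square$

## 4 Application to image deblurring

Let $f(u)=\frac12\|Au-b\|^2$ with $A\in\mathbb R^{d\times d}$, and let $h\circ W$ be a positive multiple of the Total Variation. The iterated Tikhonov metric of [3] is $P_n=A^TA+\nu_nI$, where $\nu_n>0$ is monotone with a finite limit $\nu>0$. Assumptions 1 and 2(ii) then hold [3, Sect. 4 and Lemma 11].

For $\gamma\in[0,1]$ and summable $\tau_n\ge0$, consider the rule

$$\gamma_n=\min\Big\{\gamma_n^{\rm F},\ \gamma+\frac{\tau_n}{\|u_n-u_{n-1}\|}\Big\},\tag{20}$$

where the quotient is $+\infty$ if $u_n=u_{n-1}$. For $\gamma=0$ this is the rule of [2, 3], and for $\gamma=1$ it is (3). Let $\sigma_{\min}$ be the smallest singular value of $A$.

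**Corollary 1** *With the above metric and rule (20), Algorithm 1 converges to a saddle point in each of the following cases:*

*(i) $\gamma\le1/(2K+1)$;*

*(ii) $L_{-1}=1$ and $\gamma<(K+1)/(3K+1)$;*

*(iii) $L_{-1}=1$, $\gamma=1$, $K=1$ and $\nu<(5\epsilon-1)\sigma_{\min}^2$;*

*(iv) $L_{-1}=1$, $\gamma=1$ and $\nu<(3\epsilon-1)\sigma_{\min}^2$.*

*Proof* Assumption 2(i) holds with $\bar\gamma_n=\min\{\gamma_n^{\rm F},\gamma\}$, since then $\rho_n\le\tau_n$. If $L_{-1}=1$, test (11) always succeeds because $A^TA\preceq P_n$. Hence $B=(A^TA+\nu I)/\epsilon$, and Assumption 3 holds for every $q\le\epsilon\sigma_{\min}^2/(\sigma_{\min}^2+\nu)$. The four items now follow from cases (a)–(d) of Theorem 1, together with Remark 3. $\square$

**Remark 4** Items (i) and (ii) allow singular $A$. Items (iii) and (iv) are restrictive for severely ill-conditioned $A$, since they force a small $\nu$ and thus a small dual step. The proof applies to any regularizer satisfying Assumption 1. In that generality the constant in (iii) is optimal for $\epsilon>1/5$, because the example in Theorem 2(ii) has the iterated Tikhonov form, with $A=\sqrt{1-p}\,I$ and $\nu=\epsilon-1+p$.

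## 5 Conclusions and future work

In the nested primal–dual method, only the part of the extrapolation above an explicit positive level needs to be summable. Under Assumption 3, we have found the best such level for convex $f$ and every $K$. For strongly convex $f$, we have found it within $[0,1]$ when $K=1$ and $\epsilon>1/5$.

Three questions are not settled here. The first is the borderline value $\gamma=(K+1)/(3K+1)$ with $q=0$. The second is the exact threshold for $q>0$ and $K\ge2$, where (d) is only shown to be sufficient. The third is the exact threshold under backtracking alone, which for $K=1$ is at least $1/3$ and strictly less than $1/2$.

## Appendix A Proof of Lemma 5

For $z\in\mathbb T$, put $s=1-z$, $X=z+z^{-1}\in[-2,2]$ and $\chi=|s|^2=2-X$. Then $\operatorname{Re}s=\chi/2$, $\operatorname{Re}s^2=\chi^2/2-\chi$ and $1-U=(1-\gamma)s+\gamma s^2$.

*Cases (a) and (b).* Take $Z=1-\theta z$ and $M=1$, with $0\le\theta<1/(2K+1)$. Condition (5) follows from

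$$\operatorname{Re}\big((1-z)(1-\theta z^K)\big)=\frac\chi2\Big(1-\theta\sum_{j=-K}^Kz^j\Big)\ge\frac\chi2\big(1-(2K+1)\theta\big).$$

Here $H=1-U$. With $\tau=1-3\gamma+\theta(1+\gamma)$, we have

$$\operatorname{Re}(Z\overline H)=\tfrac12(\tau\chi+\gamma\chi^2),\qquad|H|^2=(1-\gamma)^2\chi+\gamma\chi^2 .$$

In case (a), taking $\theta$ close to $1/(2K+1)$ gives $\tau>\epsilon(1-\gamma)^2$, which proves (6).

In case (b), the same choice gives $\tau>0$. Put $b=1-\gamma(1-\theta)$ and $Y=1-\theta+bs$, which is dominant. Then

$$Z-YU=s^2(1-b\gamma z),\qquad|Z-YU|^2=\chi^2\big((1-b\gamma)^2+b\gamma\chi\big).$$

Using $\tau+2\gamma=b+\theta$, we obtain

$$4\operatorname{Re}Y\cdot\Phi=2(1-\theta)\tau\chi+\big(\gamma^2((1-\theta)^2-b^2)+b\theta\big)\chi^2 .$$

Since $1-\gamma\le b\le1$ and $\gamma<1/2$, the coefficient of $\chi^2$ is at least $\theta(1-\gamma-2\gamma^2)\ge0$. As $|Z-YU|^2=O(\chi)$, this proves (7).

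In the remaining cases we show that $\Phi>0$ on $\mathbb T$, which implies (7) by compactness.

*Case (c).* Put $m=1+1/(2\gamma)\in[3/2,2]$ and

$$b=\frac{2m^2}{2m^2-3m+2}\in\Big[2,\frac94\Big],\qquad a=4-(m-1)(b-2)\in\Big[\frac{15}4,4\Big].$$

Define $Y=(a-bz)/\gamma$ and

$$\begin{aligned}Z_0&=2m^2+2-(2m+1)z-m(2-m)z^{-1}-z^{-3}\\&=(m^2+2-X^2)(1+z^{-1})+(X-m)^2 .\end{aligned}$$

Both are dominant, since $a>b$ and $Z_0(1)=m(3m-4)>0$. Because $(1-z)(1+z^{-1})$ is imaginary,

$$\operatorname{Re}((1-z)Z_0)=\tfrac\chi2(X-m)^2\ge0.\tag{21}$$

Let $H_0$ be the polynomial $H$ for $q=q_*(\gamma)$. In terms of $m$,

$$U=\gamma z(2m-1-z),\qquad H_0=\gamma\big(m^2-2m+2-(2m-1)z+z^2\big).$$

Expanding, we find

$$\begin{aligned}\tfrac2\gamma\operatorname{Re}\big((1+z^{-1})\overline{H_0}\big)&=(X+2)(X-m)^2,\\ \tfrac2\gamma\operatorname{Re}H_0&=X^2-(2m-1)X+2(m-1)^2 .\end{aligned}$$

Therefore $\operatorname{Re}(Z_0\overline{H_0})=\frac\gamma2(X-m)^2G(X)$, where

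$$G(X)=-X^3-X^2+(m^2-2m+3)X+4m^2-4m+6 .$$

The definitions of $a$ and $b$ give $a+(m-1)b=2m+2$ and $(2m-1)a=2m^2+2m-2+b$. Comparing coefficients then shows that $YU-Z_0=(X-m)Q$, where

$$Q=z^{-2}+mz^{-1}+2m-1-2(m+1)z+bz^2 .$$

Its squared modulus is

$$\begin{aligned}|Q|^2={}&bX^4+(mb-2m-2)X^3+\big((2m-5)b-2m^2-1\big)X^2\\&+\big(8+4m-2m^2-(5m+2)b\big)X+(2m-2-b)^2+(3m+2)^2 .\end{aligned}$$

Consequently,

$$4\operatorname{Re}Y\operatorname{Re}(Z_0\overline{H_0})-|Z_0-YU|^2=(X-m)^2\Psi(X),\tag{22}$$

where $\Psi=(2a-bX)G-|Q|^2=-aX^3+c_2X^2+c_1X+c_0$ and

$$\begin{aligned}c_2&=5-2a-(b-2)(m^2-2),\\c_1&=(2a+2)(m^2-2m+3)-14-b(4m^2-9m+4),\\c_0&=2a(4m^2-4m+6)-(2m-2-b)^2-(3m+2)^2 .\end{aligned}$$

On the stated ranges, $4m^2-9m+4\ge-1/2$ and $|2m-2-b|\le5/4$. Hence

$$-4<c_2<0,\qquad c_1\le2m^2-2m+8+\tfrac18<13,\qquad c_0\ge21(m-1)^2+20-\tfrac{25}{16}>23 .$$

For $r\in[0,2]$, the inequality $r^3\ge3r^2-\frac94r$ gives

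$$\Psi(-r)\ge3r^3-4r^2-13r+23\ge5(r-2)^2+3>0 .$$

On $[0,2]$ the function $\Psi$ is concave, with $\Psi(0)>0$ and

$$\Psi(2)=2(a-b)(6m^2-8m)-(m+b-2)^2\ge17m^2-\tfrac{49}2m-\tfrac1{16}>0 .$$

Thus (22) is nonnegative on $\mathbb T$.

Since $q>q_*(\gamma)$, the difference $H-H_0$ is a positive constant. As $\operatorname{Re}Z_0>0$, it follows that $\Phi>0$ on $\mathbb T$ for $Z=Z_0$. The same is true for $Z=Z_0+t$ with small $t>0$, and this $Z$ satisfies (5) by (21).

It remains to factor $Z$. We have $Z(1)>0$ and $Z(r)\to-\infty$ as $r\to+\infty$, so $Z(1/\theta)=0$ for some $\theta\in(0,1)$. Division gives $Z(z)=(1-\theta z)M(1/z)$ with

$$M(z)=\frac{2m+1}\theta-\big(\theta^2+m(2-m)\big)z-\theta z^2-z^3 .$$

This polynomial is dominant because $M(1)=Z(1)/(1-\theta)>0$.

*Case (d).* Take $Z=1$, which satisfies (5), and $Y=(2-z)/3$. The expression

$$4\operatorname{Re}Y\,\big(\tfrac32-\operatorname{Re}U\big)-|1-YU|^2$$

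is concave in $\gamma$. It equals $(28-13X)/9$ for $\gamma=0$ and $2(X-1)^2/9$ for $\gamma=1$, so it is nonnegative for $\gamma\in[0,1]$. Since $1/(1-q)>3/2$, we conclude that $\Phi>0$. $\square$

## Appendix B Proof of Theorem 2(iii)

We superpose a slow rotation and a fast oscillation. The oscillation sustains the rotation, while the rotation makes the steps long enough to pass (11).

Regard $\mathbb C$ as $\mathbb R^2$. Let $W:\mathbb C^2\times\mathbb R\to\mathbb C\times\mathbb R$ be given by $W(a_1,a_2,a_3)=(\sigma a_1,a_3)$, with $0<\sigma\le1$. The real coordinate serves only to make $\|W\|=1$; it vanishes along the orbit and is omitted. Let $h$ be the indicator function of $\{0\}$, and take $L_{-1}=1$ and $P_n=\epsilon I$ for $n\ge1$. With $w_n=\sigma v_n$ and $\kappa=\epsilon\sigma^2/(1-\epsilon\sigma^2)$, Steps 2 and 3 for $n\ge1$ and $L_n=1$ are equivalent to

$$u_{n+1}=\bar u_n-\nabla f(\bar u_n)-(w_{n+1},0),\qquad w_{n+1}=w_n+\kappa u_{n+1}^{(1)}.\tag{23}$$

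*The orbit.* For a large odd integer $\ell$, let $z_2=-e^{i\pi/\ell}$ and $z_1=z_2^2$. Both are primitive $\ell$-th roots of unity. Put $X=2\operatorname{Re}z_1$, $\chi=2-X$, $\varrho^2=200/(\epsilon\chi)$ and

$$\frac1p=(1+2\gamma)X-\gamma X^2-1,\qquad\kappa=-(1-z_1)\big(1-pU(z_1)\big).$$

This choice of $p$ makes $\kappa$ real. We first take $\gamma=1/2$ and let $\ell\to\infty$. Then $1-p=O(\chi^2)$, $\kappa/\chi\to1/2$ and $U(z_2)\to-2$. In particular, $\kappa$ corresponds to some $\sigma\in(0,1)$. For $n\in\mathbb Z$, define

$$u_{n+1}=(\varrho z_1^{-n},z_2^{-n}),\qquad w_{n+1}=\frac{\kappa\varrho z_1^{-n}}{1-z_1},$$
$$G_n=\big((1-p)\varrho U(z_1)z_1^{-n},\ (U(z_2)-1)z_2^{-n}\big).$$

Then $\bar u_n=(\varrho U(z_1)z_1^{-n},U(z_2)z_2^{-n})$, and (23) holds provided that $\nabla f(\bar u_n)=G_n$.

*The function $f$.* For $j\not\equiv n\pmod\ell$, write $z_2^{n-j}=e^{i\phi}$, and put $\Omega=(U(z_2)-1)\overline{U(z_2)}$. Then

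$$\langle G_n-G_j,\bar u_n\rangle=(1-p)\varrho^2|U(z_1)|^2(1-\cos2\phi)+\operatorname{Re}\Omega\,(1-\cos\phi)+\operatorname{Im}\Omega\,\sin\phi .$$

We have $(1-p)\varrho^2\to0$, $\operatorname{Re}\Omega\to6$ and $|\operatorname{Im}\Omega|\le\frac52\sin(\pi/\ell)$. Also,

$$1-\cos2\phi\le4(1-\cos\phi),\qquad|\sin\phi|\le\cot(\pi/\ell)(1-\cos\phi).$$

Hence $\langle G_n-G_j,\bar u_n\rangle\ge(\frac72-o(1))(1-\cos\phi)>0$, uniformly in $j$ and $n$.

Let $f$ be the convolution of $\max_j\langle G_j,\cdot\rangle$ with a smooth probability density supported in a sufficiently small ball around the origin. Then $f$ is convex, $\nabla f$ is Lipschitz continuous and $\nabla f(\bar u_n)=G_n$. Moreover, $f$ is coercive on $\ker W$, so Assumption 1 holds. Every gradient of $f$ lies in the convex hull of the $G_j$, whence

$$f(u')-f(u)-\langle\nabla f(u),u'-u\rangle\le2\max_j|\langle G_j,u'-u\rangle|.\tag{24}$$

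For $(u,u')=(\bar u_n,u_{n+1})$, the right-hand side is at most $18+o(1)$. On the other hand, $\frac\epsilon2\|u_{n+1}-\bar u_n\|^2\ge\epsilon\varrho^2\chi/8=25$. Thus (11) holds for $n\ge1$.

*The first step.* Algorithm 1 starts with $\bar u_0=u_0$, so we choose $P_0$ and $v_0$ to enter the orbit. Put $a=u_0-u_1$ and $b=\nabla f(u_0)+(w_1,0)$. We have $\max_j|\langle G_j,a\rangle|\le6+o(1)$ and

$$\langle(w_1,0),a\rangle=\kappa\varrho^2\operatorname{Re}z_1\to100/\epsilon .$$

So $\langle a,b\rangle>100/\epsilon-7>0$, and there is a symmetric positive definite $B_0$ with $B_0a=b$. Take $P_0=\epsilon B_0$, and define $v_0$ by $E_0(v_1-v_0)=Wu_1$, where $v_1=w_1/\sigma$. Then (9) and (10) produce $(u_1,v_1)$. This step is accepted, because (24) is at most $12+o(1)$ for $(u,u')=(u_0,u_1)$, while $\frac\epsilon2\langle a,b\rangle>46$.

Finally, fix a large $\ell$. Every requirement above follows from finitely many strict inequalities between quantities that are continuous in $\gamma$ and independent of the mollifier. The construction therefore also works for all $\gamma<1/2$ sufficiently close to $1/2$. $\square$
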